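\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\mathbf s}
\newcommand{\f}{\mathbf f}
\newcommand{\fb}{\overline{\mathbf f}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stabilized Anderson Acceleration with an arbitrary mixing parameter: local convergence and the critical Gram--Schmidt threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

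\begin{document}
\maketitle

\begin{abstract}
Brezinski, Cipolla, Redivo-Zaglia and Saad proved that Anderson Acceleration, stabilized by a Gram--Schmidt test with threshold $\tau$, converges locally if the mixing parameter $\beta$ makes $-\beta I$ close to the inverse of the Jacobian $J$. We remove this hypothesis without changing the algorithm. If $J$ is negative definite, not necessarily symmetric, with turning angle $\varphi$, then $\tau^2\geq 2/(1-\sin\varphi)$ gives local linear convergence for every $\beta>0$ once the memory is large enough. This bound on $\tau^2$ is optimal to within an additive term smaller than $2$. For full memory we find the exact critical threshold and the exact worst-case convergence factor. For any definite $J$ and any $\beta\neq0$, a memory equal to the dimension and a large threshold give an arbitrarily small factor.
\end{abstract}

\section{Introduction}

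The simplest iteration for a system of equations $F(\s)=G(\s)-\s=0$ in $\R^p$ is {\it linear mixing}, $\s_{j+1}=\s_j+\beta F(\s_j)$. Near a solution $\s^*$ with Jacobian $J=F'(\s^*)$ it is governed by the matrix $I+\beta J$, and it diverges if the {\it mixing parameter} $\beta$ is badly chosen. Anderson Acceleration (AA) \cite{ander} corrects each step by a least-squares fit to the last $m$ residual differences. It is a multisecant method \cite{fang}, and with full memory it is closely related to GMRES on linear problems \cite{walker}.

The residual differences may become almost linearly dependent. The {\it stabilized} AA of Brezinski, Cipolla, Redivo-Zaglia and Saad \cite[Algorithm 6]{bcrs} therefore rejects a difference when Gram--Schmidt orthogonalization shortens it by more than a factor $\tau$. Their main theorem \cite[Theorem 1]{bcrs} states that, for each $q\in(0,1)$, the errors are multiplied by at most $q$ at each step, provided that $\|\s_0-\s^*\|$ is small and
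\begin{equation}\label{old}
\|\beta I+J^{-1}\|\leq\delta
\end{equation}
for a small $\delta$. The proof takes $\delta<q/\|J\|$, which forces $\|I+\beta J\|<q$. Hence the theorem applies only where linear mixing already converges with the factor $q$.

Most of the remaining local theory also starts from a convergent basic iteration. Toth and Kelley \cite{toth} assume a contraction and bounded least-squares coefficients. The analyses in \cite{gay,rohw,chupin} assume a good initial Jacobian approximation or a contraction. The recent work of Garner, Lerman and Zhang \cite{glz} and of Lerman and Zhang \cite{lz} determines when a sliding window improves on the contraction factor; their nonlinear results concern contractions, with a cap on the coefficients. Quartz, Liu and De Sterck \cite{qld} treat global convergence, again for contractions. Noncontractive maps are allowed in the one-step bounds of Pollock and Rebholz \cite{pr1}, which refine those of \cite{evans}, but convergence then depends on a least-squares gain that is known only during the run. The closest result to ours is that of Wei, Bao, Liu and Yang \cite[Theorem 4.5]{wei} for {\it restarted} AA with a definite Jacobian. As long as the residuals stay bounded, each cycle obeys a GMRES-type bound up to second order. That bound depends on the cycle length which the restart tests happen to allow, and the sliding window is left open there.

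In this paper we show that \eqref{old} can be replaced by the definiteness of $J$, a condition that does not involve the size of $\beta$. The difficulty is that the test may reject precisely the differences that are needed to correct a divergent iteration. It has been observed numerically that a severe filter slows AA down \cite{pr2}, but we know of no earlier result saying how severe it may be. The answer depends on the {\it turning angle} $\varphi$ of $J$, the largest angle between the lines spanned by $\x$ and $J\x$. For a negative definite $J$, the condition
\[
\tau^2\geq \frac{2}{1-\sin\varphi}
\]
gives local convergence for every $\beta>0$ and all large memories, whereas for $\tau^2<1+4\tan^2\varphi$ the method can diverge. The two bounds differ by less than $2$, and the second one is exact for full memory. If $J$ is symmetric with condition number $\chi$, they are $\chi+1$ and $\chi-1+1/\chi$.

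\vskip 2mm
The material is arranged as follows.
\begin{itemize}
\item[--] Section \ref{sec:alg} recalls the algorithm and reduces its local analysis to finite linear {\it model sequences}.
\item[--] Section \ref{sec:conv} contains the main results: the bound for a given threshold (Theorem \ref{th:main}) and the exact factor for full memory (Theorem \ref{th:full}). It then shows that, with a larger threshold, the memory can be equal to $p$ (Theorem \ref{th:p}) or independent of $p$ (Theorem \ref{th:free}).
\item[--] Section \ref{sec:sharp} gives explicit examples which establish the sharpness claims.
\end{itemize}

Throughout, norms and inner products are Euclidean, $\Delta\x_j=\x_{j+1}-\x_j$, and $x_+=\max(x,0)$. We write $\f_j=F(\s_j)$ and
\[
M=I+\beta J,\qquad K=1+\|M\|,\qquad T=\sqrt{\tau^2-1}.
\]
For an orthogonal projector $Q$, Pythagoras' theorem gives
\begin{equation}\label{pyth}
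\tau\|Q\x\|\leq\|\x\|\iff T\|Q\x\|\leq\|(I-Q)\x\|.
\end{equation}
For a unit vector $\vv$, the lengths of the components of $\beta J\vv$ along $\vv$ and orthogonal to $\vv$ are
\[
a(\vv)=|\ip{\beta J\vv}{\vv}|,\qquad b(\vv)=\|(I-\vv\vv^T)\beta J\vv\|.
\]
We call $J$ {\it definite} if $J+J^T$ is positive or negative definite. In that case $a_0=\min a(\vv)>0$, and the turning angle $\varphi\in[0,\pi/2)$ (see \cite{gust}) is given by $\tan\varphi=\max b(\vv)/a(\vv)$. It does not depend on $\beta$. If $\|I+\omega J\|<1$ for some real $\omega$, then $J$ is definite and
\begin{equation}\label{sine}
\sin\varphi\leq\|I+\omega J\|,
\end{equation}
because $\vv$ lies within $\|\vv+\omega J\vv\|$ of the line spanned by $J\vv$. For a symmetric definite $J$, Kantorovich's inequality gives $\sin\varphi=(\chi-1)/(\chi+1)$.

\section{Stabilized AA and its linear model}\label{sec:alg}

\subsection{The algorithm}

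Algorithm \ref{alg} is Algorithm 6 of \cite{bcrs}, written with projectors and with the convention that a zero difference is rejected.

\vskip 2mm
\begin{algorithm}[H]
\caption{Stabilized Anderson Acceleration.}\label{alg}
\DontPrintSemicolon
\KwIn{$m\in\{1,2,\ldots,\infty\}$, $\beta\neq0$, $\tau>1$, $\s_0\in\R^p$.}
\For{$j=0,1,\ldots$}{
Set $m_j=\min(m,j)$ and $\mathcal I_j=\emptyset$\;
\For{$d=j-m_j,\ldots,j-1$}{
Add $d$ to $\mathcal I_j$ if $\tau\,{\rm dist}\big(\Delta\f_d,{\rm span}\{\Delta\f_i:i\in\mathcal I_j\}\big)\geq\|\Delta\f_d\|>0$\;}
Let $P_j$ be the orthogonal projector onto ${\rm span}\{\Delta\f_d:d\in\mathcal I_j\}$\;
Write $P_j\f_j=\sum_{d\in\mathcal I_j}\theta_d\Delta\f_d$ and set $\fb_j=\f_j-P_j\f_j$\;
Set $\s_{j+1}=\s_j-\sum_{d\in\mathcal I_j}\theta_d\Delta\s_d+\beta\fb_j$\;
}
\end{algorithm}
\vskip 2mm

For $m=\infty$ the sets $\mathcal I_j$ increase with $j$ and have at most $p$ elements, so this case also needs only finite storage. We shall allow the loop to begin at $j=\ell$ from given vectors $\s_0,\ldots,\s_\ell$; the usual start is $\ell=0$.

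The following assumption is in force throughout. It is weaker than Assumption 1 of \cite{bcrs}, and it holds at any nonsingular zero of a $C^1$ map.

\begin{assumption}\label{ass}
$F$ is defined in a neighborhood of $\s^*\in\R^p$, $F(\s^*)=0$, and there is an invertible matrix $J$ such that
$\|F(\vu)-F(\vv)-J(\vu-\vv)\|=o(\|\vu-\vv\|)$ as $\vu,\vv\to\s^*$.
\end{assumption}

Let $0<q<1$. We say that the algorithm {\it converges locally with factor $q$} if there are $\varepsilon,C>0$ such that, for every $\ell\geq0$ and all $\s_0,\ldots,\s_\ell$ within $\varepsilon$ of $\s^*$, the iterates are defined and
\begin{equation}\label{conv}
\|\s_j-\s^*\|\leq Cq^{j-\ell}\|\s_\ell-\s^*\|,\qquad j\geq\ell.
\end{equation}
We add {\it uniformly for $m\geq m_0$} if the same $\varepsilon$ and $C$ serve for all these memories, including $m=\infty$. A decrease at every step cannot be expected when $\|M\|>1$, since the first step is one of linear mixing.

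The next two lemmas are variants of standard estimates (see \cite{gay,bcrs,pr1}). We prove them because we need constants that do not depend on $m$.

\begin{lemma}\label{lem:filter}
Let $\Gamma=(1+\tau)^p$. At step $j$,
\[
\tau\|(I-P_j)\Delta\f_d\|\leq\|\Delta\f_d\|\quad(j-m_j\leq d<j),
\qquad
\sum_{d\in\mathcal I_j}|\theta_d|\,\|\Delta\f_d\|\leq\Gamma\|\f_j\|.
\]
\end{lemma}
\pf An accepted difference lies in the range of $P_j$, and a rejected one lies within $\|\Delta\f_d\|/\tau$ of a subspace of that range. This is the first inequality. Let $d_1<\cdots<d_k$, $k\leq p$, be the accepted indices, and put $\z_i=\sum_{h\leq i}\theta_{d_h}\Delta\f_{d_h}$. Computing the distance from $\z_i$ to the span of the first $i-1$ accepted differences, we get $|\theta_{d_i}|\,\|\Delta\f_{d_i}\|\leq\tau\|\z_i\|$. Hence $\|\z_{i-1}\|\leq(1+\tau)\|\z_i\|$. As $\|\z_k\|\leq\|\f_j\|$, the sum is at most $\tau\sum_{h<k}(1+\tau)^h\|\f_j\|\leq\Gamma\|\f_j\|$. \fin

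\begin{lemma}\label{lem:step}
For each $\eta>0$ there is a ball $U_\eta$ centered at $\s^*$, independent of $m$, with the following property. If $\s_{j-m_j},\ldots,\s_j\in U_\eta$, then $F(\s_{j+1})$ is defined,
\begin{equation}\label{step}
\|\f_{j+1}-M\fb_j\|\leq\eta\|\f_j\|,
\end{equation}
and $\frac12\|J(\s_i-\s^*)\|\leq\|\f_i\|\leq\frac32\|J(\s_i-\s^*)\|$ for $i=j,j+1$.
\end{lemma}
\pf Choose $0<\zeta\leq1/2$ with $\zeta(K+3\Gamma)\leq\eta$, and a ball $B$ centered at $\s^*$ on which
\[
\|F(\vu)-F(\vv)-J(\vu-\vv)\|\leq\zeta\|J(\vu-\vv)\|.
\]
The right-hand side is then at most $2\zeta\|F(\vu)-F(\vv)\|$. The update formula gives
\begin{equation}\label{ident}
\f_j+J\Delta\s_j=M\fb_j+\sum_{d\in\mathcal I_j}\theta_d(\Delta\f_d-J\Delta\s_d).
\end{equation}
If $\s_{j-m_j},\ldots,\s_j\in B$, the last sum has norm at most $2\zeta\Gamma\|\f_j\|$ by Lemma \ref{lem:filter}, and so $\|J\Delta\s_j\|\leq(K+\Gamma)\|\f_j\|$. Thus $\s_{j+1}\in B$ when $\s_j$ belongs to a small enough concentric ball $U_\eta\subset B$. Then $\|\Delta\f_j-J\Delta\s_j\|\leq\zeta(K+\Gamma)\|\f_j\|$, and \eqref{step} follows from \eqref{ident}. The last assertion is obtained by taking $\vv=\s^*$. \fin

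\begin{rem}
Since $J^{-1}M=\beta I+J^{-1}$, this proof also gives
\[
\|\s_{j+1}-\s^*\|\leq\big(\|\beta I+J^{-1}\|\,\|J\|+O(\zeta)\big)\|\s_j-\s^*\|,
\]
which recovers \cite[Theorem 1]{bcrs} for all $m$ and $\tau$. Only $\|\fb_j\|\leq\|\f_j\|$ is used here. The improvements below come from the first inequality of Lemma \ref{lem:filter}, by which the rejected differences also constrain $\fb_j$.
\end{rem}

\subsection{Model sequences}

As in \cite{glz,lz}, we study several consecutive steps at once. A {\it model sequence} of length $n$ consists of vectors $\x_0,\ldots,\x_n\in\R^p$ and orthogonal projectors $Q_0,\ldots,Q_{n-1}$ such that, with $\y_j=Q_j\x_j$,
\begin{equation}\label{model}
\x_{j+1}=M\y_j\quad(0\leq j<n),\qquad
\tau\|Q_j\Delta\x_d\|\leq\|\Delta\x_d\|\quad(0\leq d<j<n).
\end{equation}
It is {\it stationary} if all the $Q_j$ are equal. Every model sequence satisfies
\begin{align}
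&\tau|\ip{\y_j}{\Delta\x_d}|\leq\|\y_j\|\,\|\Delta\x_d\|\qquad(d<j),\label{past}\\
&\Delta\x_j=\beta J\y_j-(\x_j-\y_j),\qquad \x_j-\y_j\perp\y_j.\label{present}
\end{align}

\begin{lemma}\label{lem:transfer}
Let $n\geq1$ and $0<q<1$.
\begin{enumerate}
\item[(i)] If $\|\x_n\|<q^n$ for every model sequence of length $n$ with $\|\x_0\|=1$, then Algorithm \ref{alg} converges locally with factor $q$, uniformly for $m\geq n-1$.
\item[(ii)] If this inequality holds for the stationary model sequences, then Algorithm \ref{alg} with $m=\infty$ converges locally with factor $q$.
\end{enumerate}
\end{lemma}
\pf We claim that, for some $\eta\in(0,1]$, the bound $\|\x_n\|\leq q^n\|\x_0\|$ still holds when the equations in \eqref{model} are relaxed to $\|\x_{j+1}-M\y_j\|\leq\eta\|\x_j\|$; in case (ii) only equal projectors are considered. Otherwise there are counterexamples with $\eta\to0$. They have $\x_0\neq0$, and after scaling $\|\x_0\|=1$ and $\|\x_j\|\leq K^j$. The orthogonal projectors form a compact set, and the conditions \eqref{model} are closed. A subsequence therefore tends to a model sequence, stationary in case (ii), with $\|\x_n\|\geq q^n$. This contradiction proves the claim.

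Suppose that $j>\ell$ and $\s_0,\ldots,\s_{j-1}\in U_\eta$. By \eqref{step}, each of the steps $\ell,\ldots,j-1$ multiplies the residual norm by at most $K$. Divide these steps into blocks of $n$, with fewer than $n$ left over. Since $m\geq n-1$, Lemmas \ref{lem:filter} and \ref{lem:step} show that the residuals $\f_i$ and the projectors $I-P_i$ of each block satisfy the relaxed conditions. In case (i), each block thus multiplies the residual norm by at most $q^n$. In case (ii), $P_i$ changes at most $p$ times, so the same is true of all but at most $p$ blocks. In both cases
\[
\|\f_j\|\leq(K/q)^{(p+1)n}q^{j-\ell}\|\f_\ell\|.
\]
By Lemma \ref{lem:step}, \eqref{conv} holds for this $j$ with $C=3\|J\|\,\|J^{-1}\|(K/q)^{(p+1)n}$. If $C\varepsilon$ is smaller than the radius of $U_\eta$, then $\s_j\in U_\eta$, and we conclude by induction on $j$. \fin

\section{Local convergence}\label{sec:conv}

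\subsection{A given threshold}

By \eqref{past}, $\y_j$ is almost orthogonal to all the earlier differences. By \eqref{present}, it is not orthogonal to the next one when $J$ is definite; this is the usual role of definiteness in minimal residual methods \cite{ees}. We shall see that a step which does not reduce the residual produces a difference with a new direction, and that this can happen only a bounded number of times. Define
\begin{equation}\label{qstar}
q_*(\tau)=\max_{\|\vv\|=1}\frac{\|M\vv\|}{\sqrt{1+\big(\sqrt{\tau^2-1}\;a(\vv)-b(\vv)\big)_+^2}}.
\end{equation}
This is a continuous nonincreasing function of $\tau$.

\begin{lemma}\label{lem:alt}
Let $\tau'>1$. If $\|\x_{j+1}\|>q_*(\tau')\|\x_j\|$ in a model sequence, then
\[
\tau'|\ip{\y_j}{\Delta\x_j}|>\|\y_j\|\,\|\Delta\x_j\|.
\]
\end{lemma}
\pf We have $\y_j\neq0$, and we may scale the sequence so that $\vv=\y_j$ is a unit vector. Put $w=\|\x_j-\vv\|$, so that $\|\x_j\|^2=1+w^2$. By \eqref{present}, the component of $\Delta\x_j$ along $\vv$ has length $a(\vv)$, and the orthogonal component has length at most $b(\vv)+w$. If the conclusion were false, \eqref{pyth} with $Q=\vv\vv^T$ and $\tau'$ in place of $\tau$ would give $w\geq(\sqrt{\tau'^2-1}\,a(\vv)-b(\vv))_+$. Then $\|\x_{j+1}\|=\|M\vv\|\leq q_*(\tau')\|\x_j\|$, contrary to the hypothesis. \fin

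The next lemma concerns the kind of configuration that defines the eluder dimension \cite{russo}. Its first part is the usual packing argument.

\begin{lemma}\label{lem:count}
Let $\vu_1,\ldots,\vu_N,\vv_1,\ldots,\vv_N$ be unit vectors of $\R^p$ with $|\ip{\vv_j}{\vu_i}|\leq1/\tau$ for $i<j$, and put $\gamma_j=|\ip{\vv_j}{\vu_j}|$.
\begin{enumerate}
\item[(i)] If $\sigma>0$ and $\gamma_j\geq1/\tau+\sigma$ for all $j$, then $N\leq(1+2/\sigma)^p$.
\item[(ii)] If $N>p$, then $\gamma_1\cdots\gamma_N\leq(2N)^{N/2}\tau^{p-N}$.
\end{enumerate}
\end{lemma}
\pf (i) For $i<j$ we have $\|\vu_j-\vu_i\|\geq|\ip{\vv_j}{\vu_j-\vu_i}|\geq\sigma$. The open balls of radius $\sigma/2$ about the $\vu_j$ are disjoint and lie in a ball of radius $1+\sigma/2$. It remains to compare volumes.

(ii) The $N\times N$ matrix $A$ with entries $A_{ji}=\ip{\vv_j}{\vu_i}$ has rank at most $p$. Its upper triangular part $U$ satisfies $|\det U|=\gamma_1\cdots\gamma_N$, $\|U\|_F\leq N$ and $\|U-A\|_F\leq N/\tau$. So the squares of the $p$ largest singular values of $U$ add up to at most $N^2$. By the Eckart--Young theorem, the squares of the other $N-p$ add up to at most $N^2/\tau^2$. The inequality of arithmetic and geometric means gives
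\[
(\det U)^2\leq\Big(\frac{N^2}{p}\Big)^{p}\Big(\frac{N^2}{\tau^2(N-p)}\Big)^{N-p}\leq(2N)^N\tau^{2(p-N)},
\]
where we used $p^p(N-p)^{N-p}\geq(N/2)^N$. \fin

\begin{theorem}\label{th:main}
Let $\beta\neq0$ and $\tau>1$.
\begin{enumerate}
\item[(i)] If $q_*(\tau)<q<1$, there is an $m_0$ such that Algorithm \ref{alg} converges locally with factor $q$, uniformly for $m\geq m_0$.
\item[(ii)] If $\beta J$ is negative definite and
\begin{equation}\label{thr}
\tau^2\geq\frac{2}{1-\sin\varphi},
\end{equation}
then $q_*(\tau)<1$, whatever the size of $\beta$.
\end{enumerate}
\end{theorem}
\pf (i) Choose $\tau'\in(1,\tau)$ and $q_1>0$ with $q_*(\tau')\leq q_1<q$. Put $\sigma=1/\tau'-1/\tau$ and $N=(1+2/\sigma)^p$. In a model sequence, call $j$ {\it slow} if $\|\x_{j+1}\|>q_1\|\x_j\|$. For a slow $j$, Lemma \ref{lem:alt} shows that the unit vectors
\begin{equation}\label{uv}
\vv_j=\y_j/\|\y_j\|,\qquad\vu_j=\Delta\x_j/\|\Delta\x_j\|
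\end{equation}
are defined and satisfy $|\ip{\vv_j}{\vu_j}|>1/\tau+\sigma$. By \eqref{past} and Lemma \ref{lem:count}(i), at most $N$ indices are slow. Hence
\[
\|\x_n\|\leq(K/q_1)^Nq_1^n\|\x_0\|.
\]
Lemma \ref{lem:transfer}(i) now applies with $n=m_0+1$, where
\begin{equation}\label{m0}
m_0=\Big\lceil N\,\frac{\log(K/q_1)}{\log(q/q_1)}\Big\rceil .
\end{equation}

(ii) Put $t=\tan\varphi$. Condition \eqref{thr} says that $T\geq(1+\sin\varphi)/\cos\varphi=t+\sqrt{1+t^2}$. Thus $T>t$ and $T^2-2Tt-1\geq0$. For a unit vector $\vv$, write $a=a(\vv)>0$ and $b=b(\vv)\leq ta$. Then $Ta-b>0$, and $\|M\vv\|^2=(1-a)^2+b^2$ because $\ip{\beta J\vv}{\vv}=-a$. Consequently
\[
1+(Ta-b)^2-\|M\vv\|^2=2a+(T^2-1)a^2-2Tab\geq2a+(T^2-2Tt-1)a^2>0.
\]
Every quotient in \eqref{qstar} is smaller than $1$, and so is their maximum. \fin

For a definite $J$ and $M\neq0$ we have $q_*(\tau)<\|M\|$ as soon as $T>\tan\varphi$, and $q_*(\tau)=O(1/\tau)$ as $\tau\to\infty$. So the theorem also improves on the contraction factor when $\|M\|<1$. In view of \eqref{sine}, part (ii) has the following reading. If {\it some} mixing parameter makes the linearized iteration a contraction with constant $c$, then $\tau^2\geq2/(1-c)$ is a safe threshold for {\it every} mixing parameter of the same sign. The required memory does depend on $\beta$.

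\begin{rem}\label{rem:linear}
The number $N$ in \eqref{m0} is exponential in $p$. If $\tau\geq4p\tau'^2$ it can be replaced by $2p$, since by Lemma \ref{lem:count}(ii) the existence of $2p$ slow indices would give $(\tau')^{-2p}<(4p/\tau)^p$. When $\beta J$ is negative definite, we may take $\tau'^2=2/(1-\sin\varphi)$. Then \eqref{m0} holds with $N=2p$ for every $\tau\geq8p/(1-\sin\varphi)$ and all $q_*(\tau')<q_1<q<1$.
\end{rem}

\subsection{Full memory}

With $m=\infty$ the projector changes at most $p$ times. This leads to a bound in which $\beta$ does not appear, and which Proposition \ref{prop:one} will show to be exact. Put
\[
\kappa=\frac{\tan\varphi}{\sqrt{\tau^2-1}}.
\]

\begin{theorem}\label{th:full}
Let $J$ be definite, $\beta\neq0$, and $\tau^2>1+4\tan^2\varphi$, that is, $\kappa<1/2$. Then Algorithm \ref{alg} with $m=\infty$ converges locally with every factor $q$ such that
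\[
\frac{\kappa}{1-\kappa}<q<1.
\]
\end{theorem}
\pf Take a stationary model sequence of length $n\geq3$, with projector $Q$ and $\|\x_0\|=1$, and put $\z_j=Q\Delta\x_j$. Let $j\leq n-3$. We have $\Delta\x_{j+1}=M\z_j=\z_j+\beta J\z_j$, whence
\[
\z_{j+1}-\z_j=Q\beta J\z_j,\qquad(I-Q)\Delta\x_{j+1}=(I-Q)\beta J\z_j.
\]
Suppose that $\z_j\neq0$, and let $\vv=\z_j/\|\z_j\|$, so that $Q\vv=\vv$. By \eqref{model} and \eqref{pyth},
\begin{align*}
T\|\z_{j+1}\|&\leq\|(I-Q)\beta J\z_j\|\leq b(\vv)\|\z_j\|\leq\tan\varphi\;a(\vv)\|\z_j\|\\
&=\tan\varphi\,|\ip{\vv}{\z_{j+1}-\z_j}|\leq\tan\varphi\,(\|\z_{j+1}\|+\|\z_j\|).
\end{align*}
Thus $\|\z_{j+1}\|\leq\rho\|\z_j\|$ with $\rho=\kappa/(1-\kappa)$. This also holds if $\z_j=0$, since then $\z_{j+1}=0$.

Next, \eqref{present} gives $\ip{\y_j}{\z_j}=\ip{\y_j}{\beta J\y_j}$ for every $j<n$, so that $a_0\|\y_j\|\leq\|\z_j\|$. As $\|\z_0\|\leq K$, we obtain
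\[
\|\x_n\|\leq K^2\|\y_{n-2}\|\leq K^3\rho^{\,n-2}/a_0 .
\]
This is smaller than $q^n$ for large $n$, and Lemma \ref{lem:transfer}(ii) completes the proof. \fin

\subsection{Larger thresholds and smaller memories}

We now allow a large threshold and ask how much memory is needed.

\begin{theorem}\label{th:p}
Let $J$ be definite, $\beta\neq0$, and let $n>p$ be an integer. If
\[
\frac{K^2\sqrt{2n}}{a_0}\;\tau^{-(1-p/n)}<q<1,
\]
then Algorithm \ref{alg} converges locally with factor $q$, uniformly for $m\geq n-1$. In particular, any factor $q\in(0,1)$ is obtained, uniformly for $m\geq p$, when $\tau>\big(K^2\sqrt{2p+2}/(a_0q)\big)^{p+1}$.
\end{theorem}
\pf Take a model sequence with $\|\x_0\|=1$ and $\x_n\neq0$. Then no $\y_j$ vanishes, and $|\ip{\y_j}{\Delta\x_j}|\geq a_0\|\y_j\|^2$ by \eqref{present}. So the vectors \eqref{uv} are defined for all $j<n$. With $\gamma_j=|\ip{\vv_j}{\vu_j}|$ we have
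\[
a_0\|\y_j\|\leq\gamma_j\|\Delta\x_j\|\leq\gamma_jK\|\x_j\|,
\qquad\text{hence}\qquad
\|\x_{j+1}\|\leq\frac{K^2}{a_0}\gamma_j\|\x_j\|.
\]
By \eqref{past} and Lemma \ref{lem:count}(ii), $\|\x_n\|\leq(K^2\sqrt{2n}/a_0)^n\tau^{p-n}<q^n$, and Lemma \ref{lem:transfer}(i) applies. The last statement is the case $n=p+1$. \fin

If some factor below $1$ is all that is wanted, the memory and the threshold need not depend on the dimension. The proof is a standard energy increment over dyadic intervals. Its constants are of qualitative interest only.

\begin{theorem}\label{th:free}
Suppose that $\ip{\beta J\x}{\x}\leq-\alpha\|\x\|^2$ for all $\x$, where $0<\alpha\leq1$. Let $L>1024K^6/\alpha^2$ be an integer, $n=2^L$, and $\tau\geq32nK^3/\alpha$. Then Algorithm \ref{alg} converges locally with every factor $q\in(2^{-1/n},1)$, uniformly for $m\geq n-1$.
\end{theorem}
\pf By Lemma \ref{lem:transfer}(i), it suffices to show that $\|\x_n\|\leq1/2$ for every model sequence with $\|\x_0\|=1$. Put $X=\max_j\|\x_j\|$ and $\xi=2nX/\tau$. From $\ip{\y_j}{\x_j}=\|\y_j\|^2$ and \eqref{past} we get
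\begin{equation}\label{tri}
\ip{\y_j}{\x_i}\geq\|\y_j\|^2-\xi\|\y_j\|,\quad\text{and so}\quad\|\y_j\|\leq\|\x_i\|+\xi,\qquad0\leq i\leq j<n.
\end{equation}
Taking $i=0$ gives $X\leq K(1+\xi)\leq K+X/2$. Hence $X\leq2K$, $\xi\leq\alpha/(8K^2)$, and $\|\y_j\|\leq2$.

Suppose that $\|\x_n\|>1/2$. Then $\|\y_{n-1}\|>1/(2K)$, and for $i\leq n-2$ we have $K\|\y_i\|\geq\|\x_{i+1}\|\geq\|\y_{n-1}\|-\xi\geq1/(4K)$. Thus $\|\y_i\|\geq1/(4K^2)$ for all $i<n$.

Consider a dyadic subinterval of $\{0,\ldots,n-1\}$ with at least two elements. Let $\z$, $\z'$, $\z''$ be the means of the $\y_j$ over this interval, its first half, and its second half. Let $R^2$ be the mean of $\|\y_j\|^2$ over the second half, so that $R\geq1/(4K^2)$ and $R\geq\|\z''\|$. Apply \eqref{tri} to $\x_{i+1}=M\y_i$, and average over $i$ in the first half and $j$ in the second:
\[
R^2-\xi R\leq\ip{\z''}{M\z'}\leq(1-\alpha)R^2+KR\,\|\z'-\z''\|.
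\]
It follows that $\|\z'-\z''\|\geq(\alpha R-\xi)/K\geq\alpha/(8K^3)$, and therefore
\[
\tfrac12\big(\|\z'\|^2+\|\z''\|^2\big)=\|\z\|^2+\tfrac14\|\z'-\z''\|^2\geq\|\z\|^2+\frac{\alpha^2}{256K^6}.
\]
The average of $\|\z\|^2$ over the intervals of one level thus grows by at least $\alpha^2/(256K^6)$ at each of the $L$ subdivisions. At the last level it is at most $4$, which contradicts the choice of $L$. \fin

\section{Sharpness of the results}\label{sec:sharp}

All the examples are linear: $F(\s)=J\s$ and $\s^*=0$. By \eqref{ident}, $\f_{j+1}=M\fb_j$ holds exactly. The algorithm commutes with scaling, so the starting vectors can be taken as close to the solution as we wish. In the first two propositions, $\beta\neq0$ and $\tau>1$ are arbitrary.

\subsection{One starting vector}

\begin{proposition}\label{prop:one}
Let $0<\varphi<\pi/2$ and $\rho>0$ satisfy $\rho/(1+\rho)<\kappa$. There are a matrix $J\in\R^{2\times2}$ with turning angle $\varphi$ and $\beta J$ negative definite, a vector $\s_0$, and $c>0$ such that, for every $m\leq\infty$,
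\[
\|\f_j\|=c\rho^j,\qquad2\leq j\leq m+1.
\]
If $\rho\geq1$, then $J$ is symmetric.
\end{proposition}
\pf Put $t=\tan\varphi$, $h=\min(1,\rho)$, and
\[
\beta J=-(1+\rho)\begin{pmatrix}1+(1+h)t^2&-t\\-ht&1\end{pmatrix}.
\]
Then
\[
I+\frac{\cos^2\varphi}{1+\rho}\,\beta J=\sin\varphi\begin{pmatrix}-h\sin\varphi&\cos\varphi\\h\cos\varphi&\sin\varphi\end{pmatrix}.
\]
The last matrix has orthogonal columns of lengths $h$ and $1$. So $\beta J$ is negative definite, and by \eqref{sine} its turning angle is at most $\varphi$. This angle is attained at the coordinate vector $\e_2$. Moreover,
\[
M\e_1=\begin{pmatrix}-\rho-(1+\rho)(1+h)t^2\\(1+\rho)ht\end{pmatrix},\qquad
M\e_2=\begin{pmatrix}(1+\rho)t\\-\rho\end{pmatrix}.
\]
A vector $(x_1,x_2)^T$ tested against the span of $\e_1$ is rejected if $T|x_2|<|x_1|$. By hypothesis $T\rho<(1+\rho)t$, and hence also $Th<(1+h)t$. Thus all multiples of $M\e_1$ and $M\e_2$ are rejected.

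Choose $\s_0$ with $\f_0=(1,ht)^T$. Then $\Delta\f_0=\beta J\f_0=-(1+\rho)(1+t^2)\e_1$, so that
\[
\fb_1=ht\,\e_2,\qquad\f_2=ht\,M\e_2,\qquad\Delta\f_1=M(\fb_1-\f_0)=-M\e_1.
\]
As long as $j\leq m$, the first difference tested is $\Delta\f_0$. By induction it is the only one accepted, and $\f_{j+1}=ht(-\rho)^{j-1}M\e_2$. \fin

If $\kappa<1/2$, then $\rho$ can be any positive number below $\kappa/(1-\kappa)$. If $\kappa>1/2$, we can take $\rho>1$, and the full-memory method diverges. Hence both the factor and the threshold of Theorem \ref{th:full} are the best possible in terms of $\varphi$ and $\tau$. In particular, full memory does not make the stabilized method superlinear.

For $\kappa>1/2$, the same example rules out convergence uniformly over all large finite memories. So the right-hand side of \eqref{thr} cannot be replaced by anything smaller than $1+4\tan^2\varphi$, and the gap is
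\[
\frac{2}{1-\sin\varphi}-(1+4\tan^2\varphi)=\frac{1+3\sin\varphi}{1+\sin\varphi}<2.
\]
Finally, let $J$ be any symmetric negative definite matrix with condition number $\chi>1$. Its restriction to the plane of two extreme eigenvectors is orthogonally similar to a multiple of the matrix above with $h=1$. So for {\it each} such $J$, the condition $\tau^2\geq\chi+1$ suffices for all $\beta>0$, while for $\tau^2<\chi-1+1/\chi$ the conclusion fails for some $\beta>0$.

\subsection{A sliding window}

In the previous example the misleading difference eventually leaves a finite window. In the next one it is continually renewed.

\begin{proposition}\label{prop:rot}
For each $\rho>0$ there is a matrix $J\in\R^{2\times2}$, with $\beta J$ negative definite, $\kappa=\rho/(1+\rho)$ and $q_*(\tau)=\rho$, that has the following property. For every finite $m$ there are starting vectors $\s_0,\ldots,\s_m$ and a positive number $\rho_m\geq(1-1/m)\rho$ such that $\|\f_j\|=\rho_m^{\,j}$ for all $j$.
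\end{proposition}
\pf Identify $\R^2$ with $\mathbb C$, put $\vartheta=\arcsin(1/\tau)$, and let $M$ be multiplication by
\[
\rho(-1+iT)=i\rho\tau e^{i\vartheta}.
\]
Then $\beta J=M-I$ is negative definite, and $a(\vv)=1+\rho$, $b(\vv)=\rho T$, $\|M\vv\|=\rho\tau$ for every unit vector $\vv$. This gives the values of $\kappa$ and $q_*(\tau)$.

For $0\leq h\leq\vartheta$ put $r(h)=\rho\tau\sin(\vartheta-h)$ and $\omega(h)=\arg(1+r(h)e^{ih})$. We have $\omega(0)=0$, and $0\leq\omega(h)<h$ for $h>0$. By continuity there is an $h\in(0,\vartheta/m)$ with $(m+1)h-\omega(h)=\vartheta$. Let $\rho_m=r(h)$. By the concavity of the sine, $\rho_m\geq(1-1/m)\rho$.

We verify that $\f_j=(-\rho_me^{ih})^j$ obeys the algorithm for $j\geq m$. The difference $\Delta\f_d$ lies on the line with argument $dh+\omega(h)$. Each difference in the window therefore makes an angle of at most $(m-1)h<\vartheta$ with the line of the oldest one, and only the oldest is accepted. The line of $\f_j$ is obtained from that of $\Delta\f_{j-m}$ by a rotation through $\psi=mh-\omega(h)=\vartheta-h$. Hence $\fb_j=i\sin\psi\,e^{-i\psi}\f_j$, and
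\[
M\fb_j=-\rho\tau\sin\psi\,e^{ih}\f_j=\f_{j+1},
\]
as required. \fin

Thus the bound $q_*(\tau)$ of Theorem \ref{th:main}(i) is exact for these matrices. Taking $\rho>1$, we also see that for each $\kappa\in(1/2,1)$ there is a single problem on which the method can diverge for every sufficiently large fixed memory.

\subsection{Definiteness and memory}

The first part of the last proposition is the known stagnation of AA \cite{walker,potra,dhk}.

\begin{proposition}\label{prop:nec}
\begin{enumerate}
\item[(i)] If $J$ is invertible but not definite, there is an $\s_0$ such that $\f_{m+1}=\cdots=\f_1\neq0$ for all $\beta\neq0$, $\tau>1$ and finite $m$.
\item[(ii)] If $m<p$, $\tau\geq\sqrt2$ and $\beta J=-(m+2)I$, there are $\s_0,\ldots,\s_m$ for which the iterates are periodic and nonzero.
\end{enumerate}
\end{proposition}
\pf (i) Choose $\f_0\neq0$ with $\ip{J\f_0}{\f_0}=0$. Then $\Delta\f_0=\beta J\f_0$ is orthogonal to $\f_0$, so $\f_1\neq0$, $\fb_1=\f_0$ and $\f_2=\f_1$. The new difference is zero, and the step repeats as long as $\Delta\f_0$ is in the window.

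(ii) Let $\f_j$ run cyclically through the $m+2$ vertices of a regular simplex with unit edges, centered at the origin. The distance from a vertex to the affine hull of $k$ others is $\sqrt{(k+1)/(2k)}>1/\sqrt2$, so all the differences are accepted. For $j\geq m$, the vector $\fb_j$ is then the centroid of $\f_{j-m},\ldots,\f_j$, which equals $-\f_{j+1}/(m+1)$. Since $M=-(m+1)I$, we get $M\fb_j=\f_{j+1}$. \fin

By part (ii), the condition $m\geq p$ in Theorem \ref{th:p} cannot be weakened. Part (i) and Theorem \ref{th:p} give a characterization. For an invertible $J$ and $\beta\neq0$, there is a threshold for which Algorithm \ref{alg} converges locally, uniformly for large $m$, for every $F$ with Jacobian $J$, if and only if $J$ is definite.

\section{Conclusions}

The local convergence of stabilized AA requires neither a good initial approximation of the Jacobian nor a convergent underlying iteration. With enough memory, it is decided by a comparison between the Gram--Schmidt threshold and the turning angle of the Jacobian. For full memory the critical value is $\tau^2=1+4\tan^2\varphi$, and the worst-case factor is $\kappa/(1-\kappa)$.

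Some questions remain open. For large finite windows the critical value of $\tau^2$ is located only to within an additive term smaller than $2$. Near this value our bound on the memory is exponential in the dimension, and we do not know whether this is necessary. Finally, the examples that diverge for a fixed finite memory use $m+1$ starting vectors. From a single starting vector we have proved divergence for full memory and, for finite memories, the failure of any bound that is uniform in $m$.

\begin{thebibliography}{99}

\bibitem{ander}
D.G. Anderson, Iterative procedures for nonlinear integral equations, J. Assoc. Comput. Mach., 12 (1965) 547--560.

\bibitem{bcrs}
C. Brezinski, S. Cipolla, M. Redivo-Zaglia, Y. Saad, Shanks and Anderson-type acceleration techniques for systems of nonlinear equations, IMA J. Numer. Anal., 42 (2022) 3058--3093. Numbering as in arXiv:2007.05716.

\bibitem{chupin}
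M. Chupin, M.-S. Dupuy, G. Legendre, \'E. S\'er\'e, Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations, ESAIM Math. Model. Numer. Anal., 55 (2021) 2785--2825.

\bibitem{dhk}
H. De Sterck, Y. He, O.A. Krzysik, Anderson acceleration as a Krylov method with application to asymptotic convergence analysis, arXiv:2109.14181.

\bibitem{ees}
S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal., 20 (1983) 345--357.

\bibitem{evans}
C. Evans, S. Pollock, L.G. Rebholz, M. Xiao, A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically), SIAM J. Numer. Anal., 58 (2020) 788--810.

\bibitem{fang}
H.R. Fang, Y. Saad, Two classes of multisecant methods for nonlinear acceleration, Numer. Linear Algebra Appl., 16 (2009) 197--221.

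\bibitem{glz}
C. Garner, G. Lerman, T. Zhang, Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations, arXiv:2311.02490.

\bibitem{gay}
D.M. Gay, R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in {\it Nonlinear Programming 3}, Academic Press, New York, 1978, pp. 245--281.

\bibitem{gust}
K. Gustafson, The angle of an operator and positive operator products, Bull. Amer. Math. Soc., 74 (1968) 488--492.

\bibitem{lz}
G. Lerman, T. Zhang, When windowed Anderson acceleration converges faster, arXiv:2610.30073 (2026).

\bibitem{pr1}
S. Pollock, L.G. Rebholz, Anderson acceleration for contractive and noncontractive operators, IMA J. Numer. Anal., 41 (2021) 2841--2872.

\bibitem{pr2}
S. Pollock, L.G. Rebholz, Filtering for Anderson acceleration, SIAM J. Sci. Comput., 45 (2023) A1571--A1590.

\bibitem{potra}
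F.A. Potra, H. Engler, A characterization of the behavior of the Anderson acceleration on linear problems, Linear Algebra Appl., 438 (2013) 1002--1011.

\bibitem{qld}
T. Quartz, J. Liu, H. De Sterck, On the global convergence of Anderson acceleration, arXiv:2612.02735 (2026).

\bibitem{rohw}
T. Rohwedder, R. Schneider, An analysis for the DIIS acceleration method used in quantum chemistry calculations, J. Math. Chem., 49 (2011) 1889--1914.

\bibitem{russo}
D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in {\it Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{toth}
A. Toth, C.T. Kelley, Convergence analysis for Anderson acceleration, SIAM J. Numer. Anal., 53 (2015) 805--819.

\bibitem{walker}
H.F. Walker, P. Ni, Anderson acceleration for fixed-point iterations, SIAM J. Numer. Anal., 49 (2011) 1715--1735.

\bibitem{wei}
F. Wei, C. Bao, Y. Liu, G. Yang, Convergence analysis for restarted Anderson mixing and beyond, arXiv:2307.02062.

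\end{thebibliography}
\end{document}
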